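# Identifiability, Exact Recovery, and Terminal Bias for Generic Targets in Positive Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive quadratic network represents a matrix $Q=UU^\top$ and is trained through the factor $U\in\mathbb R^{d\times k}$. We determine when training on noiseless labels converges exactly to a target of rank $r<d$. The measurement matrices are arbitrary, and the target is assumed only to avoid a lower-dimensional set determined by them.

For $k\ge d$, gradient flow recovers the target from one full-rank initialization if and only if it does so from all of them, and this happens if and only if the target is the only positive semidefinite interpolant. Thus, at a fixed full-rank initialization, implicit bias recovers no generic target that positivity does not already identify. When recovery occurs, the rescaled residual converges to the dual certificate of least norm. The rescaled error converges to the solution of a convex program that *maximizes* spurious trace for a given loss, and the excess eigenvalues follow power laws whose exponents are the eigenvalues of the certificate. These laws also hold for full-rank gradient descent that converges to the target with a step size below the stability threshold. At every width, such a trajectory of rank greater than $r$ has loss asymptotic to a positive multiple of $t^{-2}$.

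For almost every set of inputs and $k\ge d$, the only alternative for full-rank gradient flow is exponential convergence to a positive definite interpolant. For almost every design and initialization, identifiability remains necessary for gradient flow down to width about $r+\sqrt{2n}$, where $n$ is the sample size. For Gaussian measurement matrices, we obtain the sharp full-width recovery threshold and the limiting loss constant.

## 1 Introduction

A positive quadratic network of width $k$ computes
$$
f_U(x)=x^\top UU^\top x,\qquad U\in\mathbb R^{d\times k}.
$$
Fitting it to labels generated by a matrix $Q_\star\succeq0$ of rank $r$ is the case $A_i=x_ix_i^\top$ of minimizing
$$
L(U)=\frac1{2n}\sum_{i=1}^n\langle A_i,\,UU^\top-Q_\star\rangle^2 .
$$

Cheng (2026) analyzes two regimes of this problem. When $k=r$, the dynamics live on a smooth quotient, and an effective Hessian governs the local rate. When $k=d$ and the $A_i$ commute, the flow in their joint spectral algebra is an entropic mirror flow. Under strict feasibility it converges exponentially to a positive definite interpolant, and gradient descent selects a point within $O(\eta)$ of it. That paper sets aside the singular boundary of the quotient, and it asks what remains of the selection theory without commutativity.

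An overparameterized network learning a low-rank target meets both difficulties at once. Its measurements do not commute, and its target lies on the singular boundary. This raises three questions.

> Can training converge exactly to a low-rank target when other positive semidefinite matrices fit the data? What replaces the effective Hessian at such a limit? Does a variational principle survive for noncommuting measurements?

Most work on implicit bias lets the initialization tend to zero. In that limit, Gunasekar et al. (2017) proved trace minimization for commuting measurements, and Li, Luo and Lyu (2021) showed that it fails in general. Under restricted isometry, Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021) obtain errors that vanish with the initialization scale. These results do not say when the error vanishes at a fixed initialization.

A second line of work shows that positivity alone can identify the target (Geyer, Kyrillidis and Kalev, 2020; McRae, 2026). Sarao Mannelli, Vanden-Eijnden and Zdeborová (2020) use identifiability to study wide quadratic networks with Gaussian inputs, and Martin, Biroli and Bach (2026) analyze their high-dimensional dynamics. The sufficiency of identifiability at full width is therefore essentially known. Its necessity is the difficult direction, because without commutativity there is no Bregman divergence to keep the trajectory away from the boundary.

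A third line concerns rates. Overparameterization is known to make convergence sublinear, with loss of order $t^{-2}$, for nearly isometric measurements and small or local initializations (Zhuo et al., 2024; Xiong, Ding and Du, 2024).

We answer the three questions for every measurement system and all targets outside a lower-dimensional set. We call the remaining targets *regular*. For a regular target and $k\ge d$, we prove
$$
\begin{aligned}
\text{recovery from one full-rank initialization}
&\iff \text{existence of a dual certificate}\\
&\iff \text{uniqueness of the PSD interpolant}\\
&\iff \text{recovery from every full-rank initialization}.
\end{aligned}
$$
Let $P_\perp$ be the projector onto $\ker Q_\star$. When these conditions hold, $4t\,(Q(t)-Q_\star)$ converges to a minimizer of
$$
\frac1{2n}\sum_{i=1}^n\langle A_i,H\rangle^2-\operatorname{tr}(P_\perp H)
\qquad\text{subject to}\qquad P_\perp HP_\perp\succeq0 .
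$$
This is a variational law for the noncommuting dynamics, and the trace enters it with a negative sign. Late in training, the network has asymptotically the largest spurious trace of any predictor with the same loss.

The main contributions are the following.

1. **A recovery criterion** for arbitrary measurements, regular targets and full-rank trajectories (Theorem 3.7).
2. **Exact terminal asymptotics** at regular targets. The $t^{-2}$ law holds at every width (Theorem 3.5). For full-rank trajectories we identify the constant, the direction of approach and all spectral exponents (Theorem 3.6).
3. **A complete alternative for almost every set of inputs.** At full width, nonidentifiability gives a positive definite limit, an exponential rate and an $O(\eta)$ discretization error, as in the commuting theory (Theorem 4.2). A necessity result covers narrower networks (Theorem 4.3).
4. **A sharp threshold and loss constant** for Gaussian measurement matrices at full width (Theorem 4.4).

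Several tools come from elsewhere. The midpoint identity (2.1) is the averaging technique of rigidity theory (Connelly and Whiteley, 2010). The equivalence between uniqueness and a certificate at generic points is due to Gortler and Thurston (2014); our argument happens to reprove it dynamically. Condition (R2) below is a form of the strict Thom condition (Kurdyka and Parusiński, 1994). Rescaling near a degenerate critical point is familiar from the gradient conjecture (Kurdyka, Mostowski and Parusiński, 2000). The new step combines averaging with the Thom condition to obtain a gradient inequality, Theorem 2.5, which prevents a trajectory from sliding along other interpolants into the target.

Our results concern noiseless labels and give no bound on the length of the transient. They do not identify which positive definite interpolant is selected when recovery fails. They are compatible with approximate recovery as the initialization tends to zero.

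Section 2 develops the geometry, and Section 3 treats the dynamics. Section 4 considers generic and Gaussian designs.

## 2 Regular Targets and the Singular Boundary

Let $A_1,\dots,A_n\in\mathbb S^d$ be arbitrary. Let $1\le r<d$, and write $Q_\star=U_\star U_\star^\top$ with $U_\star\in\mathbb R^{d\times r}$ of rank $r$. Norms are Euclidean or Frobenius unless marked otherwise. Put
$$
\mathcal A(H)=n^{-1/2}\big(\langle A_i,H\rangle\big)_{i\le n},\qquad
Q=UU^\top,\qquad \rho=\mathcal A(Q-Q_\star),\qquad G=\mathcal A^*\rho .
$$
For a factor $U$ with any number of columns, define
$$
J_U\Delta=\mathcal A(U\Delta^\top+\Delta U^\top),\qquad J_U^*z=2\mathcal A^*(z)U .
$$
Then $L=\frac12\|\rho\|^2$ and $\nabla L=J_U^*\rho=2GU$. Expanding the products gives the midpoint identity
$$
\mathcal A(UU^\top-\tilde U\tilde U^\top)=J_{(U+\tilde U)/2}\,(U-\tilde U). \tag{2.1}
$$

An *interpolant* is a matrix $Q\succeq0$ with $\mathcal A(Q)=\mathcal A(Q_\star)$. The tangent space of the rank-$r$ manifold at $Q_\star$ and the tangent cone of the PSD cone are
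$$
T=\{U_\star B^\top+BU_\star^\top\}=\{H:P_\perp HP_\perp=0\},\qquad
\mathcal K=\{H:P_\perp HP_\perp\succeq0\}.
$$
Write $J_\star=J_{U_\star}$. The largest effective eigenvalue of Cheng (2026) is $\lambda^{\rm eff}_{\max}=\|J_\star\|_{\rm op}^2$. The smallest is positive exactly when $\mathcal A$ is injective on $T$.

We use standard properties of semialgebraic sets and functions (Bochnak, Coste and Roy, 1998). We also use the gradient inequality of Łojasiewicz (1963) in the following form. If $f$ is analytic near a compact set and $f_0\in\mathbb R$, there are $c>0$ and $\theta\in[\frac12,1)$ such that $\|\nabla f\|\ge c|f-f_0|^\theta$ at all points of that set where $|f-f_0|$ is sufficiently small.

### 2.1 Regular targets

For $M\in\mathbb R^{d\times r}$, let $\Pi_M$ be the orthogonal projector onto $\ker J_M^*$, and write $\Pi=\Pi_{U_\star}$. Define
$$
F(M,W)=\tfrac12\big\|\Pi_M\,\mathcal A(WW^\top)\big\|^2 .
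$$
This is the loss of the excess columns $W$ that a first-order change of $M$ cannot remove. It is analytic wherever $\operatorname{rank}J_M$ is locally constant. We have
$$
\nabla_WF=2\,\mathcal A^*\big(\Pi_M\mathcal A(WW^\top)\big)W,\qquad \langle W,\nabla_WF\rangle=4F. \tag{2.2}
$$

**Definition 2.1 (Regular target).** The target $Q_\star$ is *regular* if there are a neighborhood of $U_\star$ and a constant $C$ such that:

- **(R1)** $\operatorname{rank}J_M$ is constant on the neighborhood;
- **(R2)** $\|\nabla_MF(M,W)\|\le C\|W\|\,\|\nabla_WF(M,W)\|$ for all $M$ in the neighborhood and all $W\in\mathbb R^{d\times d}$.

Since $\Pi_{MO}=\Pi_M$ for orthogonal $O$, the choice of $U_\star$ is immaterial. The three norms in (R2) depend on $W$ only through $WW^\top$, so (R2) extends to any number of columns. Regularity does not assume that $\mathcal A$ is injective on any subspace.

**Proposition 2.2 (Almost every target is regular).** For every $A_1,\dots,A_n$, the irregular targets form a closed semialgebraic subset of the rank-$r$ PSD manifold, of strictly smaller dimension.

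*Proof.* Regularity is an open semialgebraic condition, so it suffices to prove that it is dense. Work on the dense open set where $M$ has rank $r$ and $J_M$ has maximal rank. There (R1) holds.

Let $\kappa(M)\in[0,\infty]$ be the best constant in (R2) at $M$. By homogeneity only $\|W\|=1$ matters. The function $\kappa$ is semialgebraic. If $\{\kappa=\infty\}$ has empty interior, then $\kappa$ is finite and continuous on a dense open set, and we are done.

Suppose instead that $\kappa=\infty$ on an open box $\mathcal O$. By semialgebraic choice, there is a semialgebraic map $W(M,\varepsilon)$ with $\|W\|=1$ and
$$
\|\nabla_WF\|<\varepsilon\|\nabla_MF\|\quad\text{at }(M,W(M,\varepsilon)),\qquad M\in\mathcal O,\quad 0<\varepsilon<1. \tag{2.3}
$$
Set $\phi(M,\varepsilon)=F(M,W(M,\varepsilon))$. Since $F\ge0$ and its gradient is nonzero at these points, $\phi>0$.

For each $M$, Puiseux expansion gives $\phi\sim c\,\varepsilon^a$ as $\varepsilon\downarrow0$, with $c>0$ and $a\in\mathbb Q$. Some exponent $a$ occurs on a set $\mathcal O_a$ of positive measure. Define
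$$
g=\frac{\phi}{\phi+\varepsilon^a},\qquad \Theta=(W,g).
$$
The map $\Theta$ is bounded and semialgebraic. On lines in $\mathcal O$ parallel to a coordinate axis, each of its components has a number of monotone pieces bounded independently of the line and of $\varepsilon$. Hence
$$
\sup_\varepsilon\int_{\mathcal O}\|D_M\Theta(M,\varepsilon)\|\,dM<\infty .
$$
By Fatou's lemma, there are $M\in\mathcal O_a$ and a sequence $\varepsilon\downarrow0$ along which $D_M\Theta(M,\varepsilon)$ exists and is bounded.

At this $M$, the function $g$ has a limit in $(0,1)$. Therefore $\nabla_M\phi/\phi=\nabla_Mg/(g(1-g))$ is bounded along the sequence. The chain rule and (2.2) give
$$
\|\nabla_MF\|\le\|\nabla_M\phi\|+\|D_MW\|\,\|\nabla_WF\|\le C\big(F+\|\nabla_WF\|\big)\le C'\|\nabla_WF\| .
$$
This contradicts (2.3). ∎

### 2.2 Certificates and effective curvature

**Definition 2.3 (Certificate).** A *certificate* is an element of the closed convex set
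$$
\mathcal C=\{z\in\mathbb R^n:\ \mathcal A^*(z)Q_\star=0,\ \ \mathcal A^*(z)\succeq P_\perp\}.
$$
If $\mathcal C\neq\varnothing$, let $z_\star$ be its element of least norm, and put $Y_\star=\mathcal A^*z_\star$.

Every certificate satisfies
$$
\operatorname{tr}(P_\perp H)\le\langle z,\mathcal A(H)\rangle\qquad\text{for all }H\in\mathcal K. \tag{2.4}
$$

**Proposition 2.4 (A certificate forces positive curvature).** Assume (R1) and $\mathcal C\ne\varnothing$. Then $\ker\mathcal A\cap\mathcal K=\{0\}$. In particular, $\mathcal A$ is injective on $T$, and $Q_\star$ is the only interpolant.

*Proof.* Let $z\in\mathcal C$, $Y=\mathcal A^*z$ and $H\in\ker\mathcal A\cap\mathcal K$. By (2.4), $H\in T$, so $H=U_\star B^\top+BU_\star^\top$ for some $B$.

Fix $\Delta\in\mathbb R^{d\times r}$ and put $Y_\varepsilon=\mathcal A^*(\Pi_{U_\star+\varepsilon\Delta}\,z)$. Then $Y_\varepsilon U_\star=-\varepsilon Y_\varepsilon\Delta$, and $Y_\varepsilon\to Y$ by (R1). Thus
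$$
0=\langle Y_\varepsilon,H\rangle=-2\varepsilon\langle\Delta,Y_\varepsilon B\rangle .
$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $\Delta$ is arbitrary, $YB=0$, so $B=U_\star R$ for some $R$.

Substituting this into the same identity gives $\langle\Delta,Y_\varepsilon\Delta R\rangle=0$, and hence $\langle\Delta,Y\Delta R\rangle=0$. Take $\Delta=vw^\top$ with $0\ne v\in\ker Q_\star$. Then $w^\top Rw=0$ for all $w$. So $R$ is skew-symmetric and $H=0$. ∎

### 2.3 A gradient inequality at the boundary

**Theorem 2.5 (Scaled gradient inequality).** Let $Q_\star$ be regular and $k>r$. There are $c>0$ and $\nu\in[0,\frac14)$ such that
$$
\|\nabla L(U)\|\ \ge\ c\,L^{3/4}\min\Big\{1,\ \big(L/\|W\|^4\big)^{\nu}\Big\} \tag{2.5}
$$
for all $U=[U_\star+B,\ W]$ with $B$ and $W\neq0$ sufficiently small.

*Proof.* Put $M=U_\star+B/2$ and $s=\|W\|$. By (2.1),
$$
\rho=J_MB+\mathcal A(WW^\top).
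$$
The projector $\Pi_M$ annihilates the first term. With $\zeta=(I-\Pi_M)\rho$, we obtain the exact decompositions
$$
\rho=\zeta+\Pi_M\mathcal A(WW^\top),\qquad L=\tfrac12\|\zeta\|^2+F(M,W). \tag{2.6}
$$

The map $(B,W)\mapsto\zeta$ is smooth, with $D_B\zeta=J_M+o(1)$ and $D_W\zeta=O(s)$ near the origin. Moreover, $\zeta\in\operatorname{range}J_M$, and by (R1) the positive singular values of $J_M$ are bounded below. Differentiating (2.6) and using (R2) gives
$$
\|\nabla_BL\|\ge c\|\zeta\|-Cs\|\nabla_WF\|,\qquad
\|\nabla_WL\|\ge\|\nabla_WF\|-Cs\|\zeta\| .
$$
For small $s$, adding these inequalities yields
$$
\|\nabla L\|\ge c\big(\|\zeta\|+\|\nabla_WF\|\big). \tag{2.7}
$$

Apply the Łojasiewicz inequality to $F$, jointly in $(M,W)$, on the product of a small closed ball about $U_\star$ and the sphere $\|W\|=1$. By (R2), the full gradient there is at most a multiple of $\|\nabla_WF\|$. Hence $\|\nabla_WF\|\ge cF^\theta$ where $F$ is small, and (2.2) extends this to the whole product. As $F$ is bounded there, we may increase $\theta$ and write $\theta=\frac34+\nu$ with $0\le\nu<\frac14$. Homogeneity gives
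$$
\|\nabla_WF\|\ge c\,F^{3/4}(F/s^4)^\nu. \tag{2.8}
$$
By (2.6), either $\|\zeta\|^2\ge L$ or $F\ge L/2$. Since $L\le1$ near the origin, (2.7) and (2.8) give (2.5) in both cases. ∎

The choice of the midpoint is essential. Projecting with $\Pi$ instead of $\Pi_M$ leaves the term $\Pi\mathcal A(BB^\top)$, which need not be negligible near degenerate zeros of $F$.

## 3 Terminal Dynamics and the Recovery Criterion

A *trajectory* is either a solution of gradient flow, $\dot U=-2GU$, or a gradient-descent sequence
$$
U_{j+1}=(I-2\eta G_j)U_j,\qquad \eta>0,\qquad \eta\,\lambda_{\max}^{\rm eff}<2 .
$$
In the second case we write $t=j\eta$. The *rank* of a trajectory is the least rank of its factors, and *full rank* means rank $d$. Gradient flow preserves rank. So does gradient descent whenever the matrices $I-2\eta G_j$ are invertible.

### 3.1 Elementary estimates

**Lemma 3.1 (Length and decay).** Suppose that from time $t_0$ on, $\|\nabla L\|\ge aL^\theta$ with $a>0$ and $\frac12\le\theta<1$. In the discrete case, suppose also that
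$$
L_{j+1}\le L_j-\gamma\eta\|\nabla L(U_j)\|^2 \tag{3.1}
$$
with $\gamma>0$. For the flow, put $\gamma=1$. Then the length of the trajectory after $t_0$ is at most
$$
\frac{L(t_0)^{1-\theta}}{\gamma a(1-\theta)} .
$$
If $\theta=\frac34$, then $L=O(t^{-2})$. If $\theta=\frac12$, then $L$ decays exponentially.

*Proof.* For the flow, $-\frac d{dt}L^{1-\theta}\ge a(1-\theta)\|\dot U\|$ and $\dot L\le-a^2L^{2\theta}$. For gradient descent, concavity gives
$$
L_j^{1-\theta}-L_{j+1}^{1-\theta}\ge\gamma a(1-\theta)\|U_{j+1}-U_j\| .
$$
When $\theta=\frac34$, convexity gives $L_{j+1}^{-1/2}-L_j^{-1/2}\ge\gamma\eta a^2/2$. When $\theta=\frac12$, we have $L_{j+1}\le(1-\gamma\eta a^2)L_j$. ∎

Applied to $L-\lim L$, the same argument shows that a bounded trajectory converges to a critical point, provided (3.1) eventually holds in the discrete case (Absil, Mahony and Andrews, 2005).

The next lemma is a form of the classical Poincaré–Perron theorem.

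**Lemma 3.2 (Singular-value exponents).** Let $\Phi'=-H(\tau)\Phi$, where $\Phi\in\mathbb R^{d\times k}$ has rank $d$. Suppose $H(\tau)$ converges to a symmetric matrix with eigenvalues $h_1\le\dots\le h_d$. Then $\tau^{-1}\log\sigma_j(\Phi)\to-h_j$ for every $j$.

*Proof.* Differentiating $\|\Phi\|^2$ gives the upper bound for $j=1$.

For the lower bound, write a vector solution as $u_1+u_2$, where $u_1$ lies in the limiting eigenspace of $h_1$ and $u_2$ is orthogonal to it. For large $\tau$, the spectral gap makes $\|u_1\|^2-\|u_2\|^2$ increase whenever $\|u_1\|=\|u_2\|>0$. So the cone $\|u_2\|\le\|u_1\|$ is forward invariant. Inside it, $(\log\|u_1\|)'=-h_1+o(1)$. Since $\Phi$ is onto, some nonzero solution $\Phi v$ lies in this cone. This proves the case $j=1$.

Apply that case to the exterior powers of $\Phi$. Their norms are $\sigma_1\cdots\sigma_j$, and their limiting generators have least eigenvalues $h_1+\dots+h_j$. ∎

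When $2\eta\|G_j\|_{\rm op}<1$, we interpolate gradient descent by
$$
\dot U=-2\tilde GU,\qquad
\tilde G(t)=-\frac1{2\eta}\log(I-2\eta G_j)\quad\text{for }j\eta\le t<(j+1)\eta. \tag{3.2}
$$
For the flow, put $\tilde G=G$.

**Lemma 3.3 (Bounded full-rank trajectories interpolate).** A bounded full-rank gradient flow converges to a zero of $L$. If the sublevel sets of $L$ are compact, the same holds for gradient descent from any rank-$d$ initialization and all sufficiently small $\eta$.

*Proof.* In the discrete case, choose $\eta$ so that (3.1) and $2\eta\|G\|_{\rm op}<1$ hold on the initial sublevel set. In both cases the trajectory converges, and $G_\infty Q_\infty=0$.

If $G_\infty$ had a negative eigenvalue, so would $\lim\tilde G$, and Lemma 3.2 would make $U$ unbounded. Thus $G_\infty\succeq0$, and
$$
\|\rho_\infty\|^2=\langle G_\infty,Q_\infty-Q_\star\rangle\le0. \qquad∎
$$

### 3.2 Approach to the target at arbitrary width

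**Proposition 3.4 (Separation of scales).** Let $Q_\star$ be regular. Suppose a trajectory of rank greater than $r$ satisfies $Q(t)\to Q_\star$. After right multiplication by a fixed orthogonal matrix, $U=[U_\star+B,\ W]$ with
$$
W=O(t^{-1/2}),\qquad B=O(t^{-1}),\qquad \rho=\Pi\mathcal A(WW^\top)+O(t^{-2}). \tag{3.3}
$$

*Proof.* On the compact fiber $\{UU^\top=Q_\star\}$, the gradient of $L$ vanishes and its Hessian has norm $\lambda_{\max}^{\rm eff}$. The step-size condition therefore gives (3.1) at all late times, so $U$ converges. Rotate its limit to $[U_\star,0]$. The rank assumption gives $W\ne0$. It also gives $L>0$, since a zero of $L$ is stationary.

Fix a late time $t_0$. Put $L_0=L(t_0)$ and $\bar s=\sup_{t\ge t_0}\|W(t)\|$. If $L_0\le\bar s^4$, then Theorem 2.5 gives
$$
\|\nabla L\|\ge c\,\bar s^{-4\nu}L^{3/4+\nu}\qquad\text{for }t\ge t_0 .
$$
Because $W\to0$, the length after $t_0$ is at least $\bar s$. Lemma 3.1 yields
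$$
\bar s\le C\,\bar s^{4\nu}L_0^{1/4-\nu},
$$
and so $\bar s\le C'L_0^{1/4}$. This bound is trivial if $L_0>\bar s^4$. The constants do not depend on $t_0$. Consequently,
$$
\|W(t)\|\le C\,L(t)^{1/4}\qquad\text{at all late times}.
$$
Now (2.5) becomes $\|\nabla L\|\ge cL^{3/4}$. Lemma 3.1 gives $L=O(t^{-2})$, and hence $W=O(t^{-1/2})$.

It remains to estimate $\zeta$. With $s=\|W\|$, we have $\nabla_MF=O(s^4)$, $\nabla_WF=O(s^3)$ and $D_W\zeta=O(s)$. Thus (2.6) implies
$$
D\zeta[\nabla L]=\big(J_MJ_M^*+o(1)\big)\zeta+O(t^{-2}).
$$
Recall that $\zeta\in\operatorname{range}J_M$. For the flow, it follows that
$$
\tfrac d{dt}\|\zeta\|^2\le-c\|\zeta\|^2+Ct^{-4}.
$$
For gradient descent, $I-\eta J_MJ_M^*$ is a uniform contraction on $\operatorname{range}J_M$. The Taylor remainder in one step is $O(\|\nabla L\|^2)=O(t^{-2})$. Hence
$$
\|\zeta_{j+1}\|\le(1-c)\|\zeta_j\|+Ct^{-2}.
$$
In both cases $\zeta=O(t^{-2})$.

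Finally, $\nabla_BL=O(\|\zeta\|+s^4)=O(t^{-2})$. Since $B\to0$, integration or summation gives $B=O(t^{-1})$. The last estimate in (3.3) follows from (2.6) and $\Pi_M-\Pi=O(\|B\|)$. ∎

**Theorem 3.5 (Inverse-square law at every width).** Under the assumptions of Proposition 3.4, the limits
$$
z=\lim_{t\to\infty}4t\,\rho(t),\qquad
V_\infty=\lim_{t\to\infty}2\sqrt t\,W(t),\qquad
S=\lim_{t\to\infty}4t\,P_\perp Q(t)P_\perp
$$
exist, and $S=V_\infty V_\infty^\top$. With $Y=\mathcal A^*z$, they satisfy
$$
z=\Pi\mathcal A(S),\qquad YU_\star=0,\qquad YV_\infty=V_\infty\ne0,\qquad\|z\|^2=\operatorname{tr}S. \tag{3.4}
$$
In particular, $t^2L(t)\to\|z\|^2/32>0$ and $\|Q(t)-Q_\star\|\asymp t^{-1}$.

*Proof.* Use (3.2) at late times in the discrete case. Within one step, $\tilde G-G_j$ and the change in $WW^\top$ are both $O(t^{-2})$. Put $\tau=\log t$ and $V=2\sqrt t\,W$. By (3.3), $V$ is bounded and
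$$
V'=\tfrac12V-\tfrac12(4t\tilde G)V,\qquad
4t\tilde G=\mathcal A^*\Pi\mathcal A(VV^\top)+O(e^{-\tau}). \tag{3.5}
$$
Therefore
$$
V'=-\nabla\mathcal E(V)+O(e^{-\tau}),\qquad
\mathcal E(V)=\tfrac14\big(F(U_\star,V)-\|V\|^2\big).
$$

Bounded solutions of such equations converge (Huang and Takáč, 2001). We include the argument. For large $C$, the function $\Psi=\mathcal E(V)+Ce^{-2\tau}$ satisfies
$$
\Psi'\le-\tfrac12\big(\|\nabla\mathcal E\|^2+e^{-2\tau}\big).
$$
It decreases to a limit $\Psi_\infty$. The Łojasiewicz inequality gives $(\Psi-\Psi_\infty)^\theta\le C(\|\nabla\mathcal E\|+e^{-\tau})$ at late times. Hence
$$
-\big((\Psi-\Psi_\infty)^{1-\theta}\big)'\ge c\big(\|\nabla\mathcal E\|+e^{-\tau}\big)\ge c'\|V'\|.
$$
So $V$ converges to a critical point $V_\infty$ of $\mathcal E$.

Set $S=V_\infty V_\infty^\top$. By (3.3), $4t\rho\to z=\Pi\mathcal A(S)$, and in particular $YU_\star=0$. Criticality says that $YV_\infty=V_\infty$. Since $Y$ is symmetric, $P_\perp V_\infty=V_\infty$. Together with $B=O(t^{-1})$, this gives $4tP_\perp QP_\perp\to S$. Also,
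$$
\|z\|^2=\langle z,\mathcal A(S)\rangle=\langle Y,S\rangle=\operatorname{tr}S .
$$

If $V_\infty=0$, then $Y=0$. As $V(\tau)\neq0$, equation (3.5) would give $(\log\|V\|)'\to\frac12$, which is impossible.

The upper bound on $\|Q-Q_\star\|$ follows from (3.3), and the lower bound from $z\ne0$. ∎

### 3.3 The variational law and the recovery criterion

**Theorem 3.6 (Terminal variational law).** Let $Q_\star$ be regular, and suppose a full-rank trajectory satisfies $Q(t)\to Q_\star$. Then $\mathcal C\neq\varnothing$, and the following statements hold.

1. *Residual and loss.*
$$
4t\,\rho(t)\to z_\star,\qquad t^2L(t)\to\frac{\|z_\star\|^2}{32}.
$$

2. *Direction of approach.* The matrix $4t(Q(t)-Q_\star)$ converges to a solution $Z$ of
$$
\min_{H\in\mathcal K}\ \tfrac12\|\mathcal A(H)\|^2-\operatorname{tr}(P_\perp H). \tag{3.6}
$$

3. *Maximal spurious trace.* Every $Q\succeq0$ satisfies
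$$
\operatorname{tr}(P_\perp Q)\le\|z_\star\|\,\|\mathcal A(Q-Q_\star)\| .
$$
Along the trajectory, the ratio of the two sides tends to one.

4. *Spectral exponents.* The nonzero eigenvalues of $Y_\star$ are $1=\mu_1\le\dots\le\mu_{d-r}$. With the eigenvalues of $Q(t)$ in decreasing order,
$$
\lambda_{r+j}(Q(t))=t^{-\mu_j+o(1)},\qquad 1\le j\le d-r .
$$

*Proof.* In logarithmic time, $U'=-\frac12(4t\tilde G)U$ and $4t\tilde G\to Y$. Let $h_1\le\dots\le h_d$ be the eigenvalues of $Y$. Lemma 3.2 gives
$$
\lambda_j(Q(t))=t^{-h_j+o(1)}.
$$
The first $r$ eigenvalues of $Q(t)$ have positive limits, and the others are $O(t^{-1})$. Thus $h_1=\dots=h_r=0$ and $h_{r+1}\ge1$. Since $YU_\star=0$, we conclude that $Y\succeq P_\perp$. So $z\in\mathcal C$, and $h_{r+1}=1$ by (3.4).

Any $z'\in\mathcal C$ satisfies $\Pi z'=z'$. By (2.4) and (3.4),
$$
\langle z',z\rangle=\langle z',\mathcal A(S)\rangle\ge\operatorname{tr}S=\|z\|^2 .
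$$
Hence $z=z_\star$. This proves statements 1 and 4.

Both $\mathcal A(4t(Q-Q_\star))$ and $4tP_\perp QP_\perp$ converge. By Proposition 2.4, $\mathcal A$ is injective on $T$. Therefore $4t(Q-Q_\star)$ converges to some $Z\in\mathcal K$, with
$$
\mathcal A(Z)=z_\star,\qquad \operatorname{tr}(P_\perp Z)=\|z_\star\|^2. \tag{3.7}
$$
By (2.4), the objective in (3.6) is at least
$$
\tfrac12\|\mathcal A(H)\|^2-\langle z_\star,\mathcal A(H)\rangle\ge-\tfrac12\|z_\star\|^2 ,
$$
and $Z$ attains this value. This proves statement 2. Statement 3 follows from (2.4), the Cauchy–Schwarz inequality and (3.7). ∎

For statements 1–3, full rank was used only to show that $z\in\mathcal C$.

**Theorem 3.7 (Recovery is equivalent to identifiability).** Let the measurements be arbitrary, let $Q_\star$ be regular, and let $k\ge d$. The following are equivalent.

- **(a)** Some full-rank trajectory satisfies $Q(t)\to Q_\star$.
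- **(b)** A certificate exists.
- **(c)** $Q_\star$ is the only positive semidefinite interpolant.
- **(d)** From every initialization of rank $d$, gradient flow converges to $Q_\star$. So does gradient descent for all sufficiently small step sizes, depending on the initialization.

When these conditions hold, the effective Hessian at $Q_\star$ is positive definite.

*Proof.* Theorem 3.6 gives (a)⇒(b). Proposition 2.4 gives (b)⇒(c) and the final assertion.

Under (c), $\ker\mathcal A$ contains no nonzero PSD matrix. Hence $\|\mathcal A(Q)\|\ge c\|Q\|$ for $Q\succeq0$, and the sublevel sets of $L$ are compact. Lemma 3.3 gives (d). Finally, (d)⇒(a) is immediate. ∎

**Remark 3.8 (Structured measurements).** The theorem applies to every observation pattern in PSD matrix completion. It also applies to the inputs $e_i-e_j$ along the edges of any graph, with $e_0=0$. In that case it says that full-width training recovers a generic point configuration from its edge lengths exactly when the framework is universally rigid.

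**Remark 3.9 (An exceptional set is needed for the rates).** Take $d=2$, $A_i=e_ie_i^\top$ for $i=1,2$, and $Q_\star=e_1e_1^\top$. The target is the only interpolant. Under the flow, both rows of $U$ keep their directions. The first tends to unit length, and the second has length of order $t^{-1/2}$. If the rows are not orthogonal, then $|Q_{12}(t)|\asymp t^{-1/2}$.

## 4 Generic Designs and Gaussian Thresholds

We now fix any target of rank $1\le r<d$ and vary the measurements. The phrase *almost every design* refers to Lebesgue measure on either the inputs $(x_i)$, with $A_i=x_ix_i^\top$, or the symmetric matrices $(A_i)$.

### 4.1 Genericity at a fixed target

**Lemma 4.1 (Generic properties).** For almost every design:

1. $Q_\star$ is regular.
2. If $Q_\star$ is the only interpolant, then (3.6) has a unique solution.
3. For every $z\in\ker J_\star^*$, the multiplicity $p$ of the eigenvalue $1$ of $\mathcal A^*z$ satisfies $p(p+1)/2\le n$.

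*Proof.* All exceptional sets below are semialgebraic. An invertible matrix $g$ acts on designs by $A_i\mapsto g^\top A_ig$, and this action preserves null sets.

The action replaces $F(M,W)$ by $F(gM,gW)$. So $MM^\top$ is regular for the new design exactly when $gMM^\top g^\top$ is regular for the old one. By Proposition 2.2 and Fubini's theorem, some rank-$r$ target is regular for almost every design. The action is transitive on rank-$r$ targets, which proves statement 1.

Now let $g$ be the identity on $\operatorname{range}Q_\star$ and an invertible map $g_\perp$ on $\ker Q_\star$. Put $C=g_\perp^{-\top}g_\perp^{-1}$. The map $g_\perp\mapsto C$ is a submersion. By Fubini's theorem, it suffices to fix a design satisfying statement 1 and prove the other two statements for its transforms, for almost every $C$.

After the substitution $H\mapsto gHg^\top$, the transformed problem (3.6) becomes
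$$
v(C)=\sup_{H\in\mathcal K}\ \langle C,P_\perp HP_\perp\rangle-\tfrac12\|\mathcal A(H)\|^2 .
$$
If $Q_\star$ is the only interpolant, a certificate exists, and (2.4) shows that $v$ is finite. As a convex function, $v$ is differentiable almost everywhere. The block $P_\perp HP_\perp$ of any maximizer is a subgradient of $v$, so it is unique for almost every $C$. Injectivity on $T$ then determines $H$. Existence follows from Theorems 3.6 and 3.7. This proves statement 2.

Statement 3 is a dimension count of the type used by Boumal, Voroninski and Bandeira (2016). The transformed multiplicity is the corank of $\mathcal A^*z-C$ on $\ker Q_\star$. Symmetric matrices of corank $p$ have codimension $p(p+1)/2$, while $z$ ranges over a space of dimension at most $n$. If $p(p+1)/2>n$, only a null set of matrices $C$ admits this corank. ∎

### 4.2 The alternative for positive quadratic networks

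**Theorem 4.2 (Recovery or a positive definite limit).** Let $A_i=x_ix_i^\top$ and $k\ge d$. For every $n$ and almost every $(x_1,\dots,x_n)$, exactly one of the following holds.

- **(I)** The target is the only interpolant. Every full-rank gradient flow converges to it and obeys Theorem 3.6, with $Z$ independent of the initialization.
- **(II)** There are other interpolants. Every full-rank gradient flow converges exponentially to a positive definite interpolant. For a fixed initialization and small $\eta$, gradient descent converges to an interpolant within $O(\eta)$ of that limit.

*Proof.* Case (I) follows from Theorems 3.6 and 3.7 and Lemma 4.1.

*Other interpolants are nondegenerate.* We may assume that $x_i^\top Q_\star x_i>0$ for all $i$, and that any set of at most $d$ inputs is linearly independent. We claim that, for almost every such design, $J_U$ is onto at every interpolant $UU^\top\neq Q_\star$. The argument follows the treatment of generic frameworks by Connelly (2005).

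If the claim fails, it fails on an open set of designs. By semialgebraic choice, a counterexample $U$ depends smoothly on the inputs on a smaller open set. Put $E=UU^\top-Q_\star$, and at one design choose $0\ne z\in\ker J_U^*$.

Differentiate the identities $x_i^\top Ex_i=0$ with respect to the inputs, multiply by $z_i$, and sum. The terms containing the derivative of $U$ cancel because $J_U^*z=0$. Therefore $z_iEx_i=0$ for every $i$.

On the other hand, $\sum_iz_ix_i(U^\top x_i)^\top=0$ and $U^\top x_i\neq0$. The inputs with $z_i\ne0$ are thus linearly dependent, so they span $\mathbb R^d$. This forces $E=0$, a contradiction.

*The continuous limit.* Suppose there are other interpolants. The loss bounds the projection of $U$ onto the span of the inputs, and the orthogonal projection is constant in time. By Lemma 3.3, the flow converges to an interpolant. By Theorem 3.7, this interpolant is not $Q_\star$.

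Hence $J_U$ is onto near the limit, and $\|\nabla L\|\ge c\sqrt L$ there. Lemma 3.1 gives exponential convergence. Since
$$
\tfrac d{dt}\log\det Q=-4\operatorname{tr}G
$$
is integrable, the limit is positive definite.

*The discrete limit.* On a fixed time interval, gradient descent converges to the flow as $\eta\downarrow0$. It therefore enters any prescribed neighborhood of the limiting factor. Lemma 3.1 keeps it nearby and gives $\|\rho_j\|\le Ce^{-cj\eta}$, uniformly in small $\eta$.

For two factors with difference $e=U-\tilde U$ and midpoint $\bar U$, identity (2.1) gives
$$
\nabla L(U)-\nabla L(\tilde U)=J_{\bar U}^*J_{\bar U}e+\big(G(U)+G(\tilde U)\big)e. \tag{4.1}
$$
Apply this to $e_j=U_j-U(j\eta)$. For small $\eta$, $\|I-\eta J_{\bar U}^*J_{\bar U}\|_{\rm op}\le1$. Also $\|\ddot U(t)\|\le Ce^{-ct}$. Hence
$$
\|e_{j+1}\|\le\big(1+C\eta e^{-cj\eta}\big)\|e_j\|+C\eta^2e^{-cj\eta}.
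$$
Since $e_0=0$, this gives $\sup_j\|e_j\|=O(\eta)$. ∎

If $n<\dim T=dr-r(r-1)/2$, the last assertion of Theorem 3.7 excludes case (I). For standard Gaussian inputs and $n\ge Cdr$, McRae (2026, Theorem 4) shows that, with probability at least $1-Cn^{-2}$, every second-order critical point at sufficiently large width represents $Q_\star$. This implies uniqueness of the interpolant, so case (I) holds.

### 4.3 Narrower networks

**Theorem 4.3 (Necessity below full width).** Let $k>r$ satisfy $(k-r)(k-r+1)/2>n$. For almost every design and almost every initialization in $\mathbb R^{d\times k}$, the following holds. If gradient flow converges to $Q_\star$, then $Q_\star$ is the only interpolant, and statements 1–3 of Theorem 3.6 hold.

*Proof.* Fix a design satisfying Lemma 4.1. Almost every initialization has rank greater than $r$, so Theorem 3.5 applies. It suffices to show that the limit $z$ is a certificate outside a null set of initializations.

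*Removing rotations.* Let $\mathcal B$ be the set of initializations of rank greater than $r$ whose flow converges to $[U_\star,0]$ with $z\notin\mathcal C$. Let $p$ be the dimension of the orbit $[U_\star,0]\,O(k)$. Using local sections of the map from $O(k)$ onto this orbit, we cover the full exceptional set by countably many smooth images of $\mathcal B\times\mathbb R^p$. It is therefore enough to cover $\mathcal B$ by countably many Lipschitz images of subsets of $\mathbb R^{dk-p-1}$.

*A limiting quadratic form.* Let $V_0$ and $Y_0$ be the limits associated with one point of $\mathcal B$. On $\mathcal N=\ker J_\star\times\mathbb R^{d\times(k-r)}$, define
$$
h(b,w)=\tfrac14\|\Pi J_{V_0}w\|^2+\tfrac12\langle Y_0,\ bb^\top+ww^\top\rangle .
$$
The orbit directions are $[U_\star\Omega,\ U_\star R]$ with $\Omega$ skew-symmetric. They span a $p$-dimensional subspace of the kernel of $h$.

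Since $z\notin\mathcal C$, the matrix $Y_0$ has a unit eigenvector $u\in\ker Q_\star$ with eigenvalue less than $1$. By Lemma 4.1 and $Y_0V_0=V_0$, we have $\operatorname{rank}V_0<k-r$. Choose a unit vector $v\in\ker V_0$. Then $[0,uv^\top]$ is an eigenvector of $h$ with eigenvalue less than $\frac12$, orthogonal to the orbit directions.

We can therefore choose $a\in(0,\frac12)$, not an eigenvalue of $h$, such that the spectral subspace $E$ below $a$ has dimension at least $p+1$. Let $2\gamma$ be the distance from $a$ to the spectrum.

*Comparing two trajectories.* Consider two flows from $\mathcal B$ that satisfy
$$
\|V-V_0\|+\|4tG-Y_0\|+\sqrt t\,\|B\|\le\delta\qquad\text{for all }t\ge t_0. \tag{4.2}
$$
By (4.1), their difference $e=[b,w]$ solves $e'=-\mathcal H(\tau)e$ in logarithmic time. The operator $\mathcal H$ is symmetric, and its quadratic form is
$$
\big\|\sqrt t\,J_\star b+\tfrac12J_{V_0}w+O(\delta\|e\|)\big\|^2+\tfrac12\langle Y_0,ee^\top\rangle+O(\delta\|e\|^2). \tag{4.3}
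$$
With $J_\star^+$ the pseudoinverse, define
$$
E_\tau=\Big\{\big[b-\tfrac1{2\sqrt t}J_\star^+J_{V_0}w,\ w\big]:\ [b,w]\in E\Big\}.
$$
The orthogonal projector onto $E_\tau$ has $\tau$-derivative $O(t^{-1/2})$.

Take $\delta$ small and $t_0$ large. On $E_\tau$, the form (4.3) is then at most $(a-\gamma)\|e\|^2$.

On $E_\tau^\perp$, it is at least $(a+\gamma)\|e\|^2$. Indeed, a unit vector violating this bound has $J_\star b=O(t^{-1/2})$. It thus lies within $O(t^{-1/2})$ of $\mathcal N\cap E^\perp$. Applying $\Pi$ inside the first norm in (4.3) bounds the form below by $a+2\gamma-O(\delta+t^{-1/2})$, a contradiction.

Write $e=e_1+e_2$ according to $E_\tau\oplus E_\tau^\perp$, and put $\chi=\|e_1\|^2-\|e_2\|^2$. The cross terms cancel by symmetry, so
$$
\chi'=-2\langle e_1,\mathcal He_1\rangle+2\langle e_2,\mathcal He_2\rangle+O(t^{-1/2})\|e\|^2\ \ge\ -2a\chi .
$$
If $\chi>0$ at time $t_0$, then $\|e\|^2\ge ct^{-2a}$ thereafter. This contradicts $e=O(t^{-1/2})$, because $a<\frac12$.

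Thus $\|e_1\|\le\|e_2\|$ at time $t_0$. The states at that time of all flows from $\mathcal B$ satisfying (4.2) lie on a Lipschitz graph of codimension at least $p+1$.

By separability, countably many choices of $V_0$, with their corresponding $\delta$ and integer times $t_0$, cover $\mathcal B$. The time-$t_0$ flow map is a local diffeomorphism, so pulling back these graphs gives the required cover. ∎

### 4.4 The Gaussian threshold and the limiting constant

Let the $A_i$ be independent standard Gaussian vectors in $\mathbb S^d$, equipped with the Frobenius inner product. Put $q=d-r$ and
$$
n_\star=\frac{d(d+1)}2-\frac{q(q+1)}4 .
$$

**Theorem 4.4 (Sharp threshold at full width).** Let $k\ge d$ and $0<\delta<1$.

1. If $n\ge n_\star+d\sqrt{8\log(4/\delta)}$, then with probability at least $1-\delta$, every full-rank gradient flow recovers $Q_\star$.

2. If $n\le n_\star-d\sqrt{8\log(4/\delta)}$, then with probability at least $1-\delta$, no full-rank trajectory recovers $Q_\star$, however small its initialization.

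3. Suppose $q\to\infty$ and $2(n-\dim T)/q^2\to\beta\in(\frac12,\infty)$. Let $u>0$ solve
$$
\int_{-2}^2(x+u)_+^2\,\frac{\sqrt{4-x^2}}{2\pi}\,dx=\beta .
$$
With probability tending to one, all full-rank flows recover $Q_\star$, and their common loss constant satisfies
$$
\lim_{t\to\infty}t^2L(t)=\big(1+o_{\mathbb P}(1)\big)\,\frac{n}{16\,u^2q}.
$$

*Proof.* By Lemma 4.1, Proposition 2.4 and Theorem 3.7, recovery is almost surely equivalent to $\ker\mathcal A\cap\mathcal K=\{0\}$.

The cone $\mathcal K$ is the orthogonal product of $T$ and the self-dual cone $\mathbb S_+^q$. Its statistical dimension is therefore $\dim T+q(q+1)/4=n_\star$.

Amelunxen et al. (2014, Theorem I) prove the following for a closed convex cone in $\mathbb R^N$ with statistical dimension $n_\star$ and a uniformly random subspace of codimension $n$. Their intersection is nontrivial with probability at most $\delta$ if $n\ge n_\star+\sqrt{8N\log(4/\delta)}$. It is nontrivial with probability at least $1-\delta$ if $n\le n_\star-\sqrt{8N\log(4/\delta)}$. Here $N=d(d+1)/2\le d^2$, and the kernel is trivial when $n\ge N$. This proves statements 1 and 2.

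For statement 3, put $m=n-\dim T$ and
$$
\Lambda=\sqrt n\,\min\{\|\mathcal A(H)\|:\ H\in\mathcal K,\ \operatorname{tr}(P_\perp H)=1\}.
$$
Almost surely $\mathcal A$ is injective on $T$, so $\Lambda>0$ implies recovery. In that event, (2.4) and (3.7) give $\|z_\star\|=\sqrt n/\Lambda$.

The restrictions of $\mathcal A$ to $T$ and $T^\perp$ are independent. Minimizing over $T$ shows that $\Lambda$ has the law of
$$
\min_{S\in\mathbb S_+^q,\ \operatorname{tr}S=1}\ \max_{\|v\|\le1}\ \langle v,\mathcal GS\rangle ,
$$
where $\mathcal G:\mathbb S^q\to\mathbb R^m$ is standard Gaussian.

Replace $\langle v,\mathcal GS\rangle$ by $\|S\|\langle g,v\rangle+\|v\|\langle\Gamma,S\rangle$, with independent standard Gaussian $g\in\mathbb R^m$ and $\Gamma\in\mathbb S^q$. Call the resulting value $\Lambda'$. Both constraint sets are compact and convex, so the Gaussian min–max theorem of Thrampoulidis, Oymak and Hassibi (2015) gives
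$$
\mathbb P(|\Lambda-c|>\varepsilon)\le2\,\mathbb P(|\Lambda'-c|\ge\varepsilon)\qquad\text{for all }c\text{ and }\varepsilon>0 .
$$

For $c>0$, the inequality $\Lambda'\ge c$ says that $\langle cI-\Gamma,S\rangle\le\|g\|\|S\|$ for all $S\succeq0$. Equivalently,
$$
\|(cI-\Gamma)_+\|\le\|g\| .
$$
Take $c=u'\sqrt{q/2}$, square both sides, and divide by $q^2/2$. By the semicircle law, the left side tends in probability to the integral in the theorem with $u'$ in place of $u$. The right side tends to $\beta$. The integral is strictly increasing in $u'\ge0$ and equals $\frac12$ at zero.

It follows that $\Lambda'/\sqrt{q/2}\to u$ in probability, and the same holds for $\Lambda$. Substituting into Theorem 3.6 proves statement 3. ∎

For $r=o(d)$, the threshold is asymptotic to $d^2/4$, although the target has only about $dr$ degrees of freedom. As $\beta\downarrow\frac12$, one has $u\sim\frac{3\pi}8(\beta-\frac12)$. The normalized loss constant therefore diverges with the inverse square of the distance to the threshold.

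## 5 Conclusion

For any measurement system and a generic low-rank target, full-width training from a full-rank initialization recovers exactly what semidefinite feasibility recovers. The midpoint decomposition separates the loss into a part controlled by the effective Hessian and a quartic in the excess columns. Regularity of the target then forces every recovering trajectory onto the time scale of that quartic.

At the singular boundary, the certificate of least norm takes over the role of the effective Hessian. Its norm gives the loss constant, its spectrum gives the decay exponents, and its dual program gives the direction of approach. None of this requires commutativity.

Two questions remain open. We do not know whether recovery and identifiability are still equivalent at irregular targets, where Remark 3.9 shows that the rates can change. We also do not know whether a strictly feasible problem always has a positive definite limit from full-rank initialization. Theorem 4.2 establishes this for a fixed low-rank target and almost every set of inputs, but not for every design.

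## References

P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

N. Boumal, V. Voroninski and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.

P. Cheng. Quotient dynamics, effective curvature, and implicit bias in positive quadratic networks. arXiv:2607.25624, 2026.

R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 2005.

R. Connelly and W. Whiteley. Global rigidity: the effect of coning. *Discrete Comput. Geom.*, 2010.

K. Geyer, A. Kyrillidis and A. Kalev. Low-rank regularization and solution uniqueness in over-parameterized matrix sensing. *AISTATS*, 2020.

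S. Gortler and D. Thurston. Characterizing the universal rigidity of generic frameworks. *Discrete Comput. Geom.*, 2014.

S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. *NeurIPS*, 2017.

S.-Z. Huang and P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Anal.*, 2001.

K. Kurdyka, T. Mostowski and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.

K. Kurdyka and A. Parusiński. $w_f$-stratification of subanalytic functions and the Łojasiewicz inequality. *C. R. Acad. Sci. Paris*, 1994.

Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.

Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*, 2021.

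S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.

A. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. *IEEE Trans. Inform. Theory*, 2026. arXiv:2505.02636.

S. Sarao Mannelli, E. Vanden-Eijnden and L. Zdeborová. Optimization and generalization of shallow neural networks with quadratic activation functions. *NeurIPS*, 2020.

D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

N. Xiong, L. Ding and S. Du. How over-parameterization slows down gradient descent in matrix sensing. *ICLR*, 2024.

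J. Zhuo, J. Kwon, N. Ho and C. Caramanis. On the computational and statistical complexity of over-parameterized matrix sensing. *J. Mach. Learn. Res.*, 2024.
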